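# Depth, Width, and the Doubly Exponential Cost of Stable Training in Deep Polynomial Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent sharpness bounds limit the step-size at which a deep polynomial network can settle at a minimum. They do not say whether gradient descent gets there, or when. We show that the training time from Gaussian initialization is governed by $\tau=r^h/\sqrt d$, where $r$ is the activation degree, $h$ the depth and $d$ the width. Over an exponentially large range of widths below $r^{2h}$, the fastest stable run takes $\exp(\Theta(\tau))$ steps. Here both the initialization scale and the step-size schedule are optimized, subject to the known step-size ceiling. At smaller widths, down to a constant, the number of steps or the initial loss is doubly exponential in the depth. These bounds locate the critical depth for efficient stable training at $\log_r(\sqrt d\log d)+O(1)$. The barrier is a price of stability: for orthonormal inputs, a warm-up at the Edge of Stability trains in polynomially many steps where stable runs need $\exp(d^{\Omega(1)})$.

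## 1 Introduction

One studies the largest stable learning rate of an architecture in order to learn whether, and how quickly, it can be trained. The learning rate is a local matter, decided by the Hessian at a minimum. The training time depends on the whole trajectory from a random starting point. Three lines of work frame the gap between the two.

**Step-size ceilings.** Crăciun and Ghoshdastidar [2026] prove that every interpolating minimum of a deep polynomial network has sharpness at least of order $r^{2h}d^{-(r-1)/r}$. They propose the resulting ceiling on the step-size as the reason these networks are hard to train. A small step-size need not mean slow training, however, since the gradients are large as well.

**Width and depth.** For linear networks, width nearly linear in the depth makes gradient descent fast, while narrow networks need exponentially many steps [Shamir, 2019, Du and Hu, 2019, Hu et al., 2020]. No counterpart was known for polynomial networks.

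**Edge of Stability (EoS).** Practical training violates the classical stability condition [Cohen et al., 2021]. Crăciun and Ghoshdastidar argue that polynomial networks force this regime. To justify that conclusion in terms of running time, one must show that stable training is slow.

**The training time.** Fix $r\ge2$, unit inputs $x_1,\dots,x_N\in\mathbb R^{d_0}$ of which no two are parallel, and labels $y_i\in\{\pm1\}$. The network $p_\theta$ has depth $h$, hidden width $d$, activation $z^r$, one output and no biases. The loss is $L(\theta)=\frac1N\sum_i(p_\theta(x_i)-y_i)^2$. We initialize at $\theta_0=\gamma G$, where $G$ has independent standard Gaussian entries and $\gamma>0$. Put
$$\tau:=r^h/\sqrt d .$$

A *run* is a sequence $\theta_{t+1}=\theta_t-\eta_t\nabla L(\theta_t)$. The scale $\gamma$ and the step-sizes $\eta_t>0$ may be chosen with full knowledge of $G$ and the data. For fixed $\alpha\in(0,\frac12]$ and $K\ge1$, a run is

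- *descending* if $L(\theta_{t+1})\le L(\theta_t)-\alpha\eta_t\|\nabla L(\theta_t)\|^2$;
- *stable* if $\eta_t\lambda_{\max}(\nabla^2L)\le2-2\alpha$ on each segment $[\theta_t,\theta_{t+1}]$;
- *capped* if $\eta_t\le K\gamma^2/\tau^2$.

Stable runs are descending, by Taylor's theorem. The cap is a scale-free form of the Crăciun–Ghoshdastidar ceiling (Section 2).

All statements about random networks hold with probability at least $1-\delta$ once $h$ and $d$ exceed a constant. That constant, and the constants $c,C>0$, depend only on $r$, the data, $\alpha$, $K$ and $\delta$.

**Theorem 1 (Time of stable training).** *Let $N\ge3$ and $\tau\le1.15^h$. Let $T^*$ be the least number of steps in which a stable capped run reaches $L\le\frac14$, minimized over all $\gamma>0$ and all schedules. Then*
$$\log T^*\le C(1+\tau),\qquad\text{and}\qquad \log T^*\ge c\,\tau\quad\text{if }\tau\ge C\log d .$$
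*The upper bound is attained with a deterministic $\gamma$ and a constant step-size, which reach any loss $\varepsilon\in(0,1)$ within $e^{C(1+\tau)}\log(2/\varepsilon)$ steps.*

The second theorem has no upper limit on the depth and requires only descent.

**Theorem 2 (Doubly exponential barrier).** *Let $N\ge2$ and $\tau\ge C\log d$, and put*
$$M:=c\left(\min\{\tau,\,1.15^h\}+r^hd^{-3/4}\right).$$
*For every $\gamma>0$ and every descending capped run with $L(\theta_0)\le e^M$, all training outputs except one satisfy $|p_{\theta_t}(x_i)|\le e^{-c\tau}$ for all $t\le e^M$.*

The third shows that the barrier can be crossed by giving up stability.

**Theorem 3 (Warm-up at the Edge of Stability).** *Let the inputs be orthonormal and $\log d\le\tau\le d^{c}$. For a suitable deterministic $\gamma$, the following procedure reaches any loss $\varepsilon\in(0,1)$ within $d^5\log(2/\varepsilon)$ steps, and all its step-sizes obey the cap.*

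1. *Take $\lceil C\tau^3\rceil$ normalized steps $\theta\leftarrow\theta-\gamma\tau^{-2}\nabla L/\|\nabla L\|$. After each, add independent $\mathcal N(0,\gamma^2/d^2)$ noise to the output weights.*
2. *Measure the sharpness $\lambda$ once, and continue with the constant step-size $1/(3\lambda)$.*

**Direct implications.** First, for $N\ge3$, stable capped training in $\mathrm{poly}(d)$ steps from a $\mathrm{poly}(d)$ initial loss is possible exactly when $\tau=O(\log d)$. The critical depth is therefore
$$h^*=\log_r\big(\sqrt d\,\log d\big)+O(1).$$
Second, the step-size ceiling does not measure the difficulty. At $d=r^{2h}$ the ceiling is exponentially small, yet $O(\log(2/\varepsilon))$ steps suffice. At $d\le r^{1.99h}$ the cost is $\exp(\exp(\Omega(h)))$. Third, EoS is forced in the sense of running time. At $\tau=d^c$, on three orthonormal inputs, stable capped runs need $\exp(d^{\Omega(1)})$ steps, while the warm-up procedure needs polynomially many.

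The proofs rest on two further contributions.

- **A logarithmic speed limit.** In $T$ descending steps, the weights move by a relative amount $O(r^{-h}\log T)$.
- **A log-linear model of training.** Along all gradient paths up to an explicit length, stable or not, each output is a nearly affine function times the exponential of another.

Our results concern a fixed dataset, full batches and exact arithmetic. Section 2 presents the two tools, Section 3 discusses earlier work, and Section 4 lists limitations. The appendices contain all proofs.

## 2 Main Results

**Notation and Setting.** Write $p_\theta(x)=W_h\sigma(W_{h-1}\cdots\sigma(W_1x))$ with $\sigma(z)=z^{\circ r}$, and $f_i=p_\theta(x_i)$. Norms are Euclidean for vectors and parameters, and operator norms for matrices. Four constants recur:
$$\kappa=\frac{r^h-1}{r-1},\qquad \nu=(2r-1)!!,\qquad \chi=\frac{r^2}{2r-1},\qquad S^2=\frac{\chi^h-1}{\chi-1}.$$
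Note that $\frac43\le\chi\le\frac23r$ and $S\asymp\chi^{h/2}$.

We use coordinates $\theta=\gamma(G+\Delta)$, in which a step of size $\eta$ has size $\tilde\eta=\eta/\gamma^2$. From here on, lengths and derivatives refer to $\Delta$, except in Theorem 4 and its proof. The normalized forward pass is
$$a_0^i=x_i,\qquad z_\ell^i=(G_\ell+\Delta_\ell)a_{\ell-1}^i,\qquad n_\ell^i=\|(z_\ell^i)^{\circ r}\|,\qquad a_\ell^i=(z^i_\ell)^{\circ r}/n_\ell^i .$$
Set $\phi_m^i=\sqrt d\,\log(n_m^i/\sqrt{\nu d})$ for $m<h$, and $\phi_h^i=s_i=z_h^i$. Homogeneity gives $f_i=\gamma^\kappa s_i\prod_{m<h}(n^i_m)^{r^{h-1-m}}$, that is,
$$f_i=e^{u_i}s_i,\qquad u_i=\kappa\log\frac{\gamma}{\gamma_c}+\tau\xi_i,\qquad \xi_i=\sum_{m<h}r^{-1-m}\phi_m^i,\tag{1}$$
with $\gamma_c=(\nu d)^{-(\kappa-1)/(2r\kappa)}$.

At initialization the $s_i$, the $\xi_i$ and the differences $\xi_i-\xi_j$ are of order one (Lemma 7). The outputs therefore differ by factors $e^{\Theta(\tau)}$, which no choice of $\gamma$ removes.

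**The cap.** Crăciun and Ghoshdastidar [2026, Theorem 1 and Corollary 2] show that an interpolating minimum can be linearly stable only if $\eta\le Cr^{-2h}d^{1-1/r}$. This is at most $C'\gamma_c^2/\tau^2$. For large $K$ and $\gamma\ge\gamma_c/2$, the cap thus admits every step-size below their ceiling. For $\gamma<\gamma_c/2$, all initial outputs have size $e^{-\Omega(r^h)}$.

### 2.1 A Logarithmic Speed Limit

Tiny initial outputs do not by themselves imply slow training. The example with the largest output drives the weights, and this motion could revive the others. The next theorem bounds that motion, for any widths and any initialization.

**Theorem 4 (Speed limit).** *Let $\theta_0,\dots,\theta_T$ be a descending run with $\eta_t\le\eta$. Suppose that for some layer $k$ and all $t<T$ we have $\|W_k\|\le b$, and the $N$ inputs of layer $k$, normalized to unit length, form a matrix with $N$-th singular value at least $\mu>0$. Then, with an absolute constant $C$,*
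$$\sum_{t<T}\|\theta_{t+1}-\theta_t\|\le\frac{CN}{\alpha}\left(\frac{Nb}{\mu\,r^{h-k}}+\sqrt\eta\right)\log\big(2+T+L(\theta_0)\big).$$

The degree $r^{h-k}$ that makes minima sharp also makes the loss fall by a constant factor over a very short distance. The only exceptions are the plateaus $L\approx j/N$, and they cost a logarithm.

Below a second width threshold, $(2r-1)^h$, even one example is hard.

**Corollary 5 (Frozen signs).** *Let $N\ge1$ and $h\le(\log d)^2$. For every $\gamma>0$, no training output changes sign during a descending capped run of $T$ steps with*
$$\log\big(2+T+L(\theta_0)\big)\le c\sqrt{(2r-1)^h/d}.$$

Each initial sign is wrong with probability $\frac12$. This obstruction does not involve any disparity between examples.

### 2.2 The Log-Linear Model

Call a polygonal path from $\Delta=0$ *admissible* if each segment either changes only the output layer, or is a linear combination of $\nabla f_1,\dots,\nabla f_N$ evaluated at its starting point. Every run is admissible. Put
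$$\omega=e^{-\sqrt{\log d}},\qquad \rho_*=\omega d^{1/4}/S .$$

**Theorem 6 (Log-linear model).** *Let $h\le(\log d)^2$ and $1/S\le\rho\le\rho_*$, and put $\varpi=S\rho/(\omega^3\sqrt d)\le d^{-1/4+o(1)}$. At every point of every admissible path of length at most $\rho$, the gradients of $\xi_i$ and $s_i/S$ are within $\varpi$ of their initial values, and their Hessians have norm at most $S\varpi$.*

Along such paths $u_i$ can change by order $\tau$, so the tangent kernel can change by exponentially large factors. The proof uses the fact that gradient steps spread their effect over all neurons.

**Why the warm-up works.** Normalized steps make the $s_i$ with the largest $u_i$ oscillate around zero. Each oscillation lowers the corresponding $u_i$ relative to the rest. The largest levels descend until they meet the smaller ones, which removes the factors $e^{\Theta(\tau)}$.

## 3 Related work

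**Training time and depth.** Table 1 lists the closest results. For linear networks, Hu et al. [2020] obtain their lower bound because the whole network vanishes at initialization. Here the scale may be tuned, so some gradients are large and the resulting motion must be controlled. Convergence theorems for wide nonlinear networks, such as that of Du et al. [2019], assume Lipschitz activations. Our upper bound follows the lazy-training strategy of that work and of Chizat et al. [2019], with an $\ell_1$ potential that tolerates exponential ill-conditioning.

| Setting | Number of steps | Reference |
|---|---|---|
| Linear, width one | $\exp(\Omega(h))$ | Shamir [2019] |
| Linear, width $\tilde\Omega(h)$ | $O(\log(1/\varepsilon))$ | Du and Hu [2019] |
| Linear, width $O(h^{1-\beta})$ | $\exp(\Omega(h^\beta))$ | Hu et al. [2020] |
| Polynomial | step-size ceiling only | Crăciun and Ghoshdastidar [2026] |
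| Polynomial, $C\log d\le\tau\le1.15^h$ | $\exp(\Theta(r^h/\sqrt d))$ | Theorem 1 |
| Polynomial, large constant width | $\exp(\Omega(r^h))$ | Theorem 2 |

*Table 1: Training time from random initialization, under the hypotheses of each result.*

**Polynomial networks.** The use of layerwise homogeneity to bound derivatives from below comes from Crăciun and Ghoshdastidar [2026]. We apply it to each example separately and away from minima, and combine it with the Łojasiewicz method for bounding path length [Absil et al., 2005]. Doron-Arad and Mossel [2026] prove worst-case hardness for polynomial activations in the bit model, whereas we count exact steps on random networks. Hossain and Rahman [2025] use gradient clipping to stabilize polynomial networks in practice.

**Signal propagation.** The constant $\chi$ is the slope of the correlation map of Poole et al. [2016]. Log-Gaussian fluctuations of deep networks were studied by Hanin and Nica [2020]. We use the Gaussian conditioning technique [Bayati and Montanari, 2011, Yang, 2019], with quantitative errors because the depth grows.

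**Edge of Stability.** Oscillation is known to reduce curvature [Lewkowycz et al., 2020, Damian et al., 2023]. Arora et al. [2022] prove this for normalized gradient descent, and we borrow their device of adding a little noise. Wu et al. [2024] prove that non-monotone steps give a polynomial speed-up in logistic regression.

## 4 Discussion and Conclusion

Stable training of a polynomial network is efficient up to depth about $\frac12\log_rd$, and its cost then grows doubly exponentially. Two effects combine to cause this. Fluctuations of size $d^{-1/2}$ in the first layers are amplified by the degree $r^h$, and the same degree keeps a descending run from moving far enough to correct them.

Several questions remain. The bounds match only for $C\log d\le\tau\le1.15^h$. For larger $\tau$ we have no upper bound, and the lower bound assumes $L(\theta_0)\le e^M$. We use one variance for all layers and do not track the dependence on $N$. Theorem 3 needs orthonormal inputs and starts from a loss of size $e^{\Theta(\tau)}$, so it compares step counts and is not a numerical recipe. We do not know whether unstable training is efficient at constant width.

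## A Proof of the Speed Limit

*Step 1: one Euler identity per example.* Let $a_1,\dots,a_N$ be the normalized inputs of layer $k$. Choose dual vectors with $\langle a_i^*,a_j\rangle=\mathbf 1_{i=j}$ and $\|a_i^*\|\le1/\mu$, and put $Q_i=a_ia_i^{*\top}$. Replacing $W_k$ by $W_k(I+tQ_i)$ multiplies $f_i$ by $(1+t)^{r^{h-k}}$ and fixes the other outputs. Since $\|W_kQ_i\|_F\le b/\mu$,
$$\|\nabla L\|\ge\frac{2\mu r^{h-k}}{Nb}\max_i|f_i(f_i-y_i)|.$$

*Step 2: a gradient inequality.* If $f\ge\frac12$, then $(f-1)^2\le|f(f-1)|$. If $f\le\frac12$, then $|(f-1)^2-1|\le3|f(f-1)|$. Let $D(v)$ be the distance from $v$ to $\{0,\frac1N,\dots,1\}$. Applying these inequalities to $f=y_if_i$ gives
$$\|\nabla L\|\ge K_0D(L),\qquad K_0=\frac{2\mu r^{h-k}}{3Nb}.$$
Write $L_t=L(\theta_t)$ and $l_t=\|\theta_{t+1}-\theta_t\|$. The descent condition yields
$$l_t^2\le\eta(L_t-L_{t+1})/\alpha,\qquad \alpha K_0D(L_t)\,l_t\le L_t-L_{t+1}.\tag{2}$$

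*Step 3: summation.* Cut $[0,L_0]$ into half-open intervals at the points $j/N\pm2^p/T$, for integers $0\le j\le N$ and $p\ge0$. There are $O(N\log(2+T+L_0))$ intervals. Each interval $I$ satisfies $|I|\le2/T$ or $|I|\le\inf_ID$.

Consider the steps with $L_t\in I$, except the last one. Together they lower the loss by at most $|I|$. By (2) and Cauchy–Schwarz, their total length is at most $\sqrt{2\eta/\alpha}$ in the first case. In the second case it is at most $1/(\alpha K_0)$.

The last step has length at most $\sqrt{2\eta/\alpha}$ if $L_t\le2$. Otherwise $D(L_t)\ge L_t/2$, and its length is at most $2/(\alpha K_0)$. Summing over $I$ proves Theorem 4. ∎

## B The Network at Initialization

Quantities without an argument are evaluated at $\Delta=0$, and we drop the index $i$ when it is fixed. The symbol $o(1)$ refers to $\min(h,d)\to\infty$. We write $X=\tilde O(Y)$ if $|X|\le(\log d)^CY$ outside an event of probability $d^{-10}$. We use $O(d^3)$ such estimates and work on the event that all hold.

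We use three standard facts about Gaussians.

- A polynomial of bounded degree deviates from its mean by $\tilde O$ of its standard deviation [Janson, 1997, Theorem 6.7].
- A Lipschitz function deviates from its mean by $\tilde O$ of its Lipschitz constant.
- For a standard Gaussian matrix $\tilde G$ and fixed $B,H$, we have $\mathbb E\|B\tilde GH\|\le\|B\|_F\|H\|+\|B\|\|H\|_F$ and $\mathbb E\|B\tilde GH\|_F^2=\|B\|_F^2\|H\|_F^2$ [Halko et al., 2011, Proposition 10.1].

In particular, at any depth, $\|G_\ell\|\le4\ell\sqrt d$ for all $\ell$ with probability $1-o(1)$. In Appendices B and C we assume $h\le(\log d)^2$ unless stated otherwise, so sums over layers are absorbed by $\tilde O$.

### B.1 The Forward Pass

For fixed $i$, the $z_\ell^i$ are independent standard Gaussian vectors. Let $Z,Z'$ be standard Gaussians with correlation $c$, and put $\Phi(c)=\mathbb E(ZZ')^r/\nu$. By the Hermite expansion, $\Phi$ is a polynomial of degree $r$ with nonnegative coefficients. Moreover
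$$\Phi(1)=1,\qquad \Phi'(c)=r^2\,\mathbb E(ZZ')^{r-1}/\nu,\qquad \Phi'(1)=\chi .$$
For a pair $i,j$, write $c_\ell=\langle a_\ell^i,a_\ell^j\rangle$. Concentration, conditionally on the earlier layers, gives
$$\|z_\ell\|_\infty=\tilde O(1),\qquad n_\ell^2=\nu d+\tilde O(\sqrt d),\qquad c_\ell=\Phi(c_{\ell-1})+\tilde O(d^{-1/2}).\tag{3}$$
Since $\Phi'(1)>1$, there is $c_*<1$ with $\Phi(c_*)<c_*$ and $c_*\ge\max_{i\ne j}|\langle x_i,x_j\rangle|$. By induction, $|c_\ell|\le c_*$ whenever $i\ne j$.

Put $h'=\lceil\log_r(\sqrt d\log^2d)\rceil$.

**Lemma 7.** *The following hold without any upper bound on $h$.*

1. *There are constants $k$ and $\mu>0$ such that $(a^i_{k-1}(\Delta))_{i\le N}$ has $N$-th singular value at least $\mu$ whenever $\|\Delta\|\le1$.*
2. *The terms $m\ge h'$ contribute $o(1)$ to $\xi_i$. There are constants $c_0'>0$ and $C_0\ge1$ such that $|\xi_i|\le C_0$, $c_0'\le|s_i|\le C_0$, and $|\xi_i-\xi_j|\ge c_0'$ for $i\neq j$.*

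*Proof.* 1. For fixed $\ell$, the Gram matrix of the $a_\ell^i$ converges to the $\ell$-th iterate of $\Phi$ applied entrywise to $(\langle x_i,x_j\rangle)$. By the Schur product theorem, this limit dominates a positive multiple of $(\langle x_i,x_j\rangle^{r^\ell})$. The latter matrix is strictly diagonally dominant for some $\ell=k-1$.

Now let $\|\Delta\|\le1$. If $a_{\ell-1}$ moves by $\tilde O(d^{-1/2})$, then $z_\ell$ and $z_\ell^{\circ r}$ move by $\tilde O(1)$, so $a_\ell$ moves by $\tilde O(d^{-1/2})$. Iterating $k-1$ times proves the claim.

2. Since $\mathbb E|\phi_m|\le C\sqrt d\log d$, the terms $m\ge h'$ contribute $O(1/\log d)$ in mean. For $m<\min(h,h')$, (3) gives $|\phi_m|\le|n_m^2-\nu d|/(\nu\sqrt d)$, and the right side has bounded mean. So on that event the terms $m_0<m<h'$ contribute $O(r^{-m_0})$ in mean.

For fixed $m_0$, apply the central limit theorem to one layer at a time, conditionally on the earlier ones. The vectors $(\phi^i_m)_i$, $m\le m_0$, converge jointly to independent centered Gaussian vectors. Hence $(\xi_i)_i$ has a Gaussian limit. The first layer alone contributes $r^{-4}\operatorname{Var}(Z^{2r}-Z'^{2r})/(4\nu^2)$ to the limiting variance of $\xi_i-\xi_j$. This is positive because $|\langle x_i,x_j\rangle|<1$. Finally, $s_i\sim\mathcal N(0,1)$. ∎

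### B.2 The Backward Pass

Let $\Psi(z)=z^{\circ r}/\|z^{\circ r}\|$, and define
$$B_\ell=\Psi'(z_\ell)=(I-a_\ell a_\ell^\top)\,\frac{r\operatorname{diag}(z_\ell^{\circ(r-1)})}{n_\ell},\qquad J_{m,\ell}=G_mB_{m-1}\cdots G_{\ell+1}B_\ell,$$
with $J_{m,m}=I$. Concentration gives
$$\|B_\ell\|=\tilde O(d^{-1/2}),\qquad \operatorname{tr}(B_\ell^iB_\ell^{j\top})=\Phi'(c_{\ell-1})+\tilde O(d^{-1/2}).\tag{4}$$
Let $b_m=\partial\phi_m/\partial z_m$. Thus $b_h=1$, and for $m<h$ the vector $b_m=r\sqrt d\,z_m^{\circ(2r-1)}/n_m^2$ has entries $\tilde O(d^{-1/2})$. Put $\beta_\ell^m=J_{m,\ell}^\top b_m$. The block of $\nabla\phi_m$ in layer $\ell\le m$ is $\beta^m_\ell a_{\ell-1}^\top$.

The following seminorm measures the first-order effect of a direction on single neurons:
$$\|V\|_*=\max_{j\le N,\ \ell<h}\|Dz_\ell^j[V]\|_\infty .$$

**Lemma 8.** *For $\ell\le m\le h$:*

1. *$\|J_{m,\ell}\|=\tilde O(\chi^{(m-\ell)/2})$. Hence $\|Dz_m\|=\tilde O(\chi^{m/2})$ and $\|V\|_*=\tilde O(S)\|V\|$.*
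2. *If $\ell\ge2$, all entries of $J_{m,\ell}G_\ell$ and $G_\ell^\top\beta_\ell^m$ are $\tilde O(\chi^{(m-\ell)/2})$.*
3. *$\|\nabla\phi_m\|_*=\tilde O(S\chi^{m/2}/\sqrt d)$.*

*Proof.* Given $z_\ell$ and all other layers, $G_\ell$ is still standard Gaussian on $a_{\ell-1}^\perp$. So if $\beta$ and $w\perp a_{\ell-1}$ depend on $G_\ell$ only through $z_\ell$, then
$$\beta^\top G_\ell w=\tilde O(\|\beta\|\|w\|).\tag{5}$$

1. The range of $B_p$ is orthogonal to $a_p$. Conditionally on all the $z_p$, we may therefore replace the matrices $G_p$ in $J_{m,\ell}$ by independent Gaussian matrices. Put $H_p=B_pJ_{p,\ell}$, so that $H_\ell=B_\ell$ and $H_p=B_pG_pH_{p-1}$. Both norms of $H_p$ are $\|B_p\|\|H_{p-1}\|$-Lipschitz in $G_p$. By (4) and the Gaussian facts,
$$\|H_p\|_F\le\big(\sqrt\chi+\tilde O(d^{-1/2})\big)\|H_{p-1}\|_F,$$
$$\|H_p\|\le\big(\sqrt\chi+\tilde O(d^{-1/2})\big)\|H_{p-1}\|+\tilde O(d^{-1/2})\|H_{p-1}\|_F .$$
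Thus $\|H_p\|=\tilde O(\chi^{(p-\ell)/2}/\sqrt d)$. Now use $J_{m,\ell}=G_mH_{m-1}$ and $Dz_m[V]=\sum_{\ell\le m}J_{m,\ell}V_\ell a_{\ell-1}$.

2. Let $\beta$ be $\beta_\ell^m$ or a row of $J_{m,\ell}$. Split a coordinate vector as $e_q=(a_{\ell-1})_q\,a_{\ell-1}+w$. The first part contributes $(a_{\ell-1})_q\,\beta^\top z_\ell=\tilde O(\|\beta\|)$ to $\beta^\top G_\ell e_q$. The second is bounded by (5).

3. Let $A^i_p=Da^i_p$. It depends only on layers $1,\dots,p$, has range orthogonal to $a^i_p$, and has norm $\tilde O(\chi^{p/2}/\sqrt d)$. For any $\ell<h$, let $V$ be the gradient of coordinate $q$ of $z^j_\ell$. We show that $\langle V,\nabla\phi^i_m\rangle=\tilde O(\chi^{(\ell+m)/2}/\sqrt d)$.

If $\ell>m$, this product equals $e_q^\top G_\ell A^j_{\ell-1}\nabla\phi_m^i$. If $\ell<m$, it equals $b_m^{i\top}G_mA_{m-1}^iV$. In both cases (5) applies.

If $\ell=m$, it equals $\sum_p(b^i_m)_p(Dz^i_m[V])_p$. The term $p=q$ is $\tilde O(\chi^m/\sqrt d)$. The other terms sum to $\sum_{p\ne q}(b_m^i)_p(G_mA^i_{m-1}V)_p$. Since $V$ depends on $G_m$ only through row $q$, (5) applies after conditioning on that row. ∎

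### B.3 The Gram Matrix of the Gradients

**Lemma 9.** *Put $g_i=\nabla s_i/S$ and $\Gamma_{ij}=\langle\nabla\xi_i,\nabla\xi_j\rangle$. Then*
$$\langle g_i,g_j\rangle=\mathbf 1_{i=j}+O(e^{-ch})+\tilde O(d^{-1/2}),\qquad \langle g_i,\nabla\xi_j\rangle=\tilde O(d^{-1/2}),\qquad \Gamma_{ij}=O(1).$$
*The Gram matrix of the $2N$ vectors $g_i,\nabla\xi_i$ is bounded below by a positive constant. For orthonormal inputs, $\Gamma=\Gamma_0I+\Gamma_1\mathbf 1\mathbf 1^\top+\tilde O(d^{-1/2})$, with deterministic numbers $c\le\Gamma_0\le C$ and $0\le\Gamma_1\le C$.*

*Proof.* Let $\beta_\ell$ and $\beta'_\ell$ be the backward vectors of $\phi_m^i$ and $\phi^j_{m'}$, where $m\le m'$.

*Step 1: recursion.* Let $\ell<m$, and let $P$ project onto $\operatorname{span}(a^i_\ell,a_\ell^j)$. Resample $G_{\ell+1}$ on this span to obtain a standard Gaussian matrix $\tilde G$ independent of $\beta_{\ell+1},\beta'_{\ell+1},B^i_\ell,B^j_\ell$. Since $B_\ell^{i\top}a_\ell^i=0$, only the direction in the span orthogonal to $a^i_\ell$ matters, and (5) gives
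$$\|\beta_\ell-B_\ell^{i\top}\tilde G^\top\beta_{\ell+1}\|=\|B_\ell^{i\top}P(G_{\ell+1}-\tilde G)^\top\beta_{\ell+1}\|=\tilde O(d^{-1/2})\|\beta_{\ell+1}\|.$$
The same holds for $\beta'$. The quadratic form $\beta_{\ell+1}^\top\tilde GB^i_\ell B_\ell^{j\top}\tilde G^\top\beta'_{\ell+1}$ has mean $\operatorname{tr}(B^i_\ell B_\ell^{j\top})\langle\beta_{\ell+1},\beta'_{\ell+1}\rangle$. Its standard deviation is at most $2\|B^i_\ell B_\ell^{j\top}\|_F\|\beta_{\ell+1}\|\|\beta'_{\ell+1}\|$. Hence
$$\langle\beta_\ell,\beta'_\ell\rangle=\Phi'(c_{\ell-1})\langle\beta_{\ell+1},\beta'_{\ell+1}\rangle+\tilde O\big(d^{-1/2}\chi^{(m+m')/2-\ell}\big).$$

*Step 2: top layer.* If $m<m'$, then (5) with $w=B^j_mb^i_m$ gives $\langle\beta_m,\beta'_m\rangle=\tilde O(d^{-1/2}\chi^{(m'-m)/2})$. If $m=m'$, this product is $\Upsilon_m(c_{m-1})+\tilde O(d^{-1/2})$. Here $\Upsilon_h=1$, and $\Upsilon_m(c)=r^2\,\mathbb E(ZZ')^{2r-1}/\nu^2$ for $m<h$. Since $|\Phi'|\le\chi$, summing over the blocks gives
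$$\langle\nabla\phi^i_m,\nabla\phi^j_{m'}\rangle=\mathbf 1_{m=m'}\,\Upsilon_m(c_{m-1})\sum_{\ell=1}^mc_{\ell-1}\prod_{p=\ell}^{m-1}\Phi'(c_{p-1})+\tilde O\Big(\frac{\chi^{(m+m')/2}}{\sqrt d}\Big).\tag{6}$$
For $m=m'=h$, the main term is $S^2$ if $i=j$. Otherwise its absolute value is at most $h\max(1,\Phi'(c_*))^h$, and $\Phi'(c_*)<\chi$. The other two estimates follow by summing (6) with the weights in (1).

*Step 3: nondegeneracy.* Take $k$ from Lemma 7 and $Q_i$ from Appendix A. The direction $G_kQ_i$ has norm $O(\sqrt d)$. It changes $\xi_i$ at rate $r^{-k}\sqrt d$, and it fixes all other $\xi_j$ and all $s_j$. So in any linear combination $V$ of the $2N$ vectors, the coefficient of $\nabla\xi_i$ is $O(\|V\|)$. The same then holds for the coefficients of the nearly orthonormal $g_i$.

*Step 4: orthonormal inputs.* For $i\ne j$, (3) shows that $c_\ell$ is within $\tilde O(\chi^\ell/\sqrt d)$ of the $\ell$-th iterate of $\Phi$ at $0$. This iterate lies in $[0,1]$ and does not depend on $i,j$. Substituting it in (6) changes $\Gamma_{ij}$ by $\sum_m\tilde O((\chi/r)^{2m}/\sqrt d)=\tilde O(d^{-1/2})$.

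The polynomials $\Upsilon_m$ and $\Phi'$ have nonnegative coefficients. Each off-diagonal term is therefore nonnegative and at most its diagonal counterpart. For $m=1$, the former is $0$ and the latter is $r^{-4}\Upsilon_1(1)$. ∎

## C Proof of the Log-Linear Model

We allow complex $\Delta$, reading $\|z^{\circ r}\|$ as $n(z)=(\sum_qz_q^{2r})^{1/2}$. Note that $\tilde O(\omega)=o(1)$.

**Lemma 10.** *On the convex set $\mathcal R=\{\|\Delta\|\le2\rho_*,\ \|\Delta\|_*\le\omega\}$, each $\phi_m$ is holomorphic, and*
$$\|\nabla\phi_m(\Delta)-\nabla\phi_m(0)\|=\tilde O\big(\chi^m\|\Delta\|/\sqrt d\big).$$

*Proof.* Write $R=\|\Delta\|$, so that $R/\sqrt d\le\omega$. A tilde denotes the change of a quantity between $0$ and $\Delta$.

*Step 1: one layer.* On $\|z-z_\ell\|_\infty\le2\omega$ we have $n(z)^2=(1+o(1))\nu d$, so $\log n$ is holomorphic there. Its gradient has norm $\tilde O(d^{-1/2})$ and its Hessian has norm $\tilde O(1/d)$. Differentiating $\Psi=z^{\circ r}e^{-\log n}$ gives $\|\Psi'\|=\tilde O(d^{-1/2})$ and
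$$\|\Psi''[v,w]\|_1=\tilde O(d^{-1/2})\|v\|\|w\|,\qquad \|\Psi''[v,w]\|=\tilde O(d^{-1/2})\|v\|_\infty\|w\|.\tag{7}$$

*Step 2: forward pass.* Fix a power $\Lambda$ of $\log d$ with $\|Dz_m\|\le\Lambda\chi^{m/2}$. We prove by induction on $m<h$ that
$$\|\tilde z_m\|\le2\Lambda\chi^{m/2}R,\qquad \|\tilde z_m\|_\infty\le2\omega .\tag{8}$$
Put $e_p=\tilde a_p-B_p\tilde z_p$. Unrolling the forward recursion gives the exact identity
$$\tilde z_m-Dz_m[\Delta]=\sum_{1\le p<m}J_{m,p+1}\big(G_{p+1}e_p+\Delta_{p+1}\tilde a_p\big).$$
By (7) and the induction hypothesis,
$$\|\tilde a_p\|=\tilde O\Big(\frac{\chi^{p/2}R}{\sqrt d}\Big),\qquad\|e_p\|=\tilde O\Big(\frac{\omega\chi^{p/2}R}{\sqrt d}\Big),\qquad\|e_p\|_1=\tilde O\Big(\frac{\chi^pR^2}{\sqrt d}\Big).$$
By Lemma 8.1, the sum has Euclidean norm $\tilde O(\omega)\chi^{m/2}R$. By Lemma 8.2 and the $\ell_1$ bound, its entries are $\tilde O(\chi^mR^2/\sqrt d)=\tilde O(\omega^2)$. Both bounds are uniform in $m$, so (8) follows.

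*Step 3: backward pass.* Fix $m\le h$ and write $\beta_\ell=\beta^m_\ell$. For $\ell<m$ we have $\tilde\beta_\ell=B_\ell^\top G_{\ell+1}^\top\tilde\beta_{\ell+1}+q_\ell$, where
$$q_\ell=\big(\tilde B_\ell^\top G_{\ell+1}^\top+B_\ell(\Delta)^\top\Delta_{\ell+1}^\top\big)(\beta_{\ell+1}+\tilde\beta_{\ell+1}).$$
To bound $\tilde B_\ell^\top G_{\ell+1}^\top\beta_{\ell+1}$, pair the first estimate in (7) with the entrywise bound of Lemma 8.2. For the other terms use operator norms, noting that $\|\tilde B_\ell\|=\tilde O(\omega/\sqrt d)$. This gives
$$\|q_\ell\|\le\tilde O(\chi^{m/2}R/\sqrt d)+\tilde O(\omega)\|\tilde\beta_{\ell+1}\|.$$
Also $q_m:=\tilde\beta_m$ has norm $\tilde O(\chi^{m/2}R/\sqrt d)$, by the Hessian bound in Step 1.

Now $\tilde\beta_\ell=\sum_{p=\ell}^mJ_{p,\ell}^\top q_p$. Hence $\Omega=\max_\ell\chi^{(\ell-m)/2}\|\tilde\beta_\ell\|$ satisfies $\Omega\le\tilde O(\chi^{m/2}R/\sqrt d)+\tilde O(\omega)\Omega$, and the last term can be absorbed. The blocks of $\nabla\phi_m$ are $\beta_\ell a_{\ell-1}^\top$, so the lemma follows. ∎

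*Proof of Theorem 6.* By Lemma 10 and $\chi<r$, the gradients of $\xi_i$ and $s_i/S$ change on $\mathcal R$ by $\tilde O(S\|\Delta\|/\sqrt d)=o(1)$.

We claim that $\|\Delta\|_*\le\omega/2$ along the path. Consider a segment $V$ that starts in $\mathcal R$. If it changes only the output layer, then $\|V\|_*=0$. Otherwise, by (1), it is a combination of the current gradients of the $\xi_i$ and $s_i/S$. By Lemma 9 the coefficients are $O(\|V\|)$. Parts 3 and 1 of Lemma 8 then give
$$\|V\|_*\le\tilde O\Big(\frac S{\sqrt d}+\frac{S^2\rho}{\sqrt d}\Big)\|V\|.$$
Over a total length $\rho\le\rho_*$, these bounds sum to $\tilde O(\omega d^{-1/4}+\omega^2)\le\omega/2$. Induction on the segments proves the claim, and with it the gradient bound.

The complex ball of radius $\omega^2/S$ around any point of the path lies in $\mathcal R$ and within distance $2\rho$ of $0$. Cauchy's estimate, applied to the change of the gradient on this ball, bounds the Hessians by $\tilde O(S\rho/\sqrt d)\cdot S/\omega^2\le S\varpi$. ∎

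## D Proofs of the Training-Time Bounds

Order the examples so that $\xi_1(0)$ is largest. On $\|\Delta\|\le1$, Lemma 7.1 lets us apply Theorem 4 with $b=5k\gamma\sqrt d$ and $\eta=K\gamma^2/\tau^2$. By induction on $T$, every descending capped run satisfies
$$\sum_{t<T}\|\Delta_{t+1}-\Delta_t\|\le\frac C\tau\log\big(2+T+L(\theta_0)\big),\tag{9}$$
provided the right side is at most $1$. Here $\Delta_t$ denotes the $t$-th iterate.

### D.1 Proofs of Corollary 5 and Theorem 2

*Corollary 5.* We have $\tau/S\asymp\sqrt{(2r-1)^h/d}$. For small $c$, (9) bounds the length by $c_0'/(4S)$. Theorem 6 gives $\|\nabla s_i\|\le2S$ along the run. So $s_i$ moves by at most $c_0'/2$ and keeps its sign. ∎

*Theorem 2.* We first find a radius $\rho$ such that, along every run of length at most $\rho$,
$$\xi_j(\Delta)\le\xi_j(0)+c_0'/2\qquad\text{for all }j.\tag{10}$$

*Case $r^h\le d$.* Take $\rho=\min(c',\rho_*)$ with a small constant $c'$. Then (10) follows from Theorem 6 and $\|\nabla\xi_j\|=O(1)$. Since $r/\chi\ge\frac32$ and $h\ge\frac12\log_rd$,
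$$\tau\rho_*\asymp\omega\sqrt\tau\,(r/\chi)^{h/2}\ge\sqrt\tau\,1.2^h\ge\min\{\tau,1.15^h\}.$$
Also $\rho_*\ge d^{-1/4}$, because $\chi<r$ and $r^h\le d$.

*Case $r^h>d$.* Take $\rho=d^{-1/4}$, so that $\tau\rho\ge r^{h/4}\ge1.15^h$. Apply Lemma 10 to the network formed by the first $h'$ layers, keeping one row of $G_{h'}$. Its constant $S$ is $d^{(\log_r\chi)/4+o(1)}$, so its set $\mathcal R$ contains the whole ball of radius $\rho$. On this ball the terms $m<h'$ of $\xi_j$ change by $o(1)$ in total.

For $m\ge h'$, the bound $n_m(\Delta)\le(5m\sqrt d)^r$ gives $\phi_m(\Delta)\le C\sqrt d\log(md)$. These terms therefore contribute at most $O(1/\log d)$. At initialization they contribute $o(1)$, by Lemma 7.2. This proves (10). If some $n_m(\Delta)$ vanishes, that output is zero and needs no estimate.

*Conclusion.* In both cases $\tau\rho$ is at least a constant multiple of $\min\{\tau,1.15^h\}+r^hd^{-3/4}$. If the constant in $M$ is small, then (9) keeps the length below $\rho$ for $e^M$ steps, and $M\le c_0'\tau/8$.

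The assumption $L(\theta_0)\le e^M$ gives $u_1(0)\le M+O(1)$. We also have $|s_j(\Delta)|\le5h\sqrt d$. For $j\ne1$, (1), (10) and Lemma 7.2 now yield
$$\log|f_j|\le M+O(1)-c_0'\tau/2+\log(5h\sqrt d)\le-c_0'\tau/4 .$$
The last step uses $\tau\ge C\log d$ and $h=\log_r(\tau\sqrt d)$. ∎

### D.2 Stable Dynamics

Let $\Delta^0$ be the endpoint of an admissible path of length at most $\rho/2$, with $\rho$ and $\varpi$ as in Theorem 6. In this subsection $u_i$ means $u_i(\Delta^0)$, and $\bar u=\max_iu_i$. Define
$$F_i=e^{-u_i}\big(f_i-y_i\mathbf 1_{u_i\ge0}\big),\qquad \lambda_i=\tfrac2N\,\tilde\eta\,S^2e^{2u_i},$$
where $\tilde\eta$ is the current step-size. Let $E=0$ if all $u_i\ge0$, and $E=e^{-2\bar u}$ otherwise. A superscript $+$ denotes the value after one step.

**Lemma 11.** *Suppose that $\bar u\ge0$ and $|s_i(\Delta^0)|\le R$, where $R\ge1$ and $R\tau/S$, $R\varpi$, $R/(S\rho)$ are all $o(1)$. Consider a run from $\Delta^0$ with at most $1/E$ steps, each of which is stable or has $\max_i\lambda_i\le\frac12$. Then $\tilde\eta\lambda_{\max}(\nabla^2L)=(1+o(1))\max_i\lambda_i$ along the run, every step is stable, and*
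$$F_i^+=(1-\lambda_i)F_i+o(1)\sum_j\lambda_j|F_j|+O(E),\tag{11}$$
$$\|F^+\|_1\le\|F\|_1-\frac\alpha4\sum_j\lambda_j|F_j|+O(E).\tag{12}$$

*Proof.* Consider an admissible continuation of length at most $C'R/S$, for a constant $C'$. Along it, $u_i(\Delta)-u_i=o(1)$ and $s_i=O(R)$. By (1) and Theorem 6,
$$\nabla F_i=S(g_i+o(1)),\qquad \|\nabla^2F_i\|=O(S^2\varpi+\tau S+R\tau^2+R\tau S\varpi)=o(S^2/R).$$
The Hessian of the loss is
$$\nabla^2L=\frac2N\sum_i\Big(e^{2u_i}\nabla F_i\nabla F_i^\top+e^{u_i}(f_i-y_i)\nabla^2F_i\Big),$$
and $e^{u_i}|f_i-y_i|=O(Re^{2\bar u})$. The $g_i$ are nearly orthonormal, so the formula for $\lambda_{\max}$ follows. In particular, every step that starts on such a continuation has $\lambda_i\le2-\alpha$.

That step equals $-S^{-2}\sum_j(\lambda_jF_j+O(E))\nabla F_j$. Its length is at most $\frac2S\big(\sum_j\lambda_j|F_j|+O(E)\big)$. If the total length stays below $C'R/S$, integrating $\nabla F_i$ along the step gives (11). Then (12) follows from $|1-\lambda_i|\le1-\alpha\lambda_i/2$.

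Initially $\|F\|_1\le2NR$. Summing (12) shows that the steps taken so far, together with the next one, have length $O(R/S)$. The implied constant does not depend on $C'$, so a large $C'$ closes the induction. ∎

### D.3 Proof of Theorem 1

The condition $\tau\le1.15^h$ gives $h=O(\log d)$. It also gives $\tau/S=o(1)$, because $\sqrt\chi\ge\sqrt{4/3}>1.15$. So Lemma 11 applies with $\Delta^0=0$, $R=C_0$ and $\rho=(\log d)/S$, whenever $\bar u\ge0$.

*Upper bound.* Choose $\gamma$ with $\kappa\log(\gamma/\gamma_c)=C_0\tau$, so that $0\le u_i\le2C_0\tau$ and $E=0$. Take $\tilde\eta=Ne^{-4C_0\tau}/(4S^2)$. This step-size obeys the cap, and $\frac12e^{-4C_0\tau}\le\lambda_i\le\frac12$. By Lemma 11 the run is stable, and each step multiplies $\|F\|_1$ by at most $1-\frac\alpha8e^{-4C_0\tau}$. Since $L\le e^{4C_0\tau}\|F\|_1^2$, the bound follows.

*Lower bound.* Here $M\asymp\tau$. If $L(\theta_0)\le e^M$, Theorem 2 keeps the loss above $\frac14$ for $e^M$ steps.

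Otherwise $\bar u\ge M/3$. Take a stable run of $T\le e^{c\tau}$ steps. For $j\ne1$, Lemma 7.2 gives $\lambda_j\le2e^{-2c_0'\tau}$. For small $c$, both $TE$ and the sum of $\lambda_j$ over the run are $o(1)$. By (12), both $\|F\|_1$ and the sum of $\sum_i\lambda_i|F_i|$ over the run are $O(1)$. By (11), each $F_j$ with $j\ne1$ therefore changes by $o(1)$.

Since $|s_j(0)|\ge c_0'$, this means that $f_j=(1+o(1))f_j(0)$ throughout the run. The magnitudes of these $N-1$ outputs differ pairwise by factors $e^{\Omega(\tau)}$, so at most one of them lies in $[\frac1{10},10]$. Hence $L\ge0.81\,(N-2)/N>\frac14$. ∎

### D.4 Proof of Theorem 3

Let the warm-up last $T_1=\lceil C_1\tau^3\rceil$ steps, and choose $\gamma$ with $\kappa\log(\gamma/\gamma_c)=C_2\tau$. We take $C_1$ large and then $C_2$ large.

*Step 1: error terms.* Since $h\ge\frac12\log_rd$, all errors in Lemma 9 are at most $\iota=d^{-c'}$ for some $c'\in(0,\frac15)$. We have $S\asymp(\tau\sqrt d)^{(\log_r\chi)/2}$ and $0<\log_r\chi<1$. For small enough $c$ it follows that
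$$\tau^3\iota=o(1),\qquad \tau^3\le S,\qquad S\tau^2\le d^{1/4-c}.$$
Theorem 6 thus applies with $\rho=\tau^2$ and $\varpi\le\iota$.

With probability $1-o(1)$, every noise vector has norm at most $2d^{-1/2}$. The warm-up path is then admissible and has length $O(\tau)\le\rho/2$. The noise leaves $\xi_i$ unchanged and adds a conditionally $\mathcal N(0,d^{-2})$ variable to $s_i$. By a union bound, with probability $1-o(1)$, these increments are $\tilde O(1/d)$ and $|s_i|\ge d^{-2}$ at all warm-up iterates.

*Step 2: reduced dynamics.* Put $v_i=\tau^2s_i/S$, which is initially $o(1)$. We show by induction that $|v_i|\le2$ and $u_i\ge3\log d$ during the warm-up. By (1),
$$\frac{\nabla L}{\|\nabla L\|}=\sum_iw_i\Big(\frac{\nabla s_i}S+\frac{v_i}\tau\nabla\xi_i\Big),\qquad w_i\propto e^{2u_i}(s_i-y_ie^{-u_i})=e^{2u_i}s_i\big(1+O(1/d)\big),$$
with a common positive factor. Hence $w_iv_i\ge0$, and Lemma 9 gives $\|w\|=1+o(1)$. By Theorem 6 and Lemma 9, one step together with its noise acts as
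$$v^+=v-w+O(\iota),\qquad u^+=u-\tau^{-2}\big(\Gamma_0I+\Gamma_1\mathbf 1\mathbf 1^\top\big)(w\circ v)+O(\iota).\tag{13}$$
Since $w_i$ and $v_i$ have the same sign, $|v_i^+|\le\max(|v_i|,|w_i|)+O(\iota)$. This keeps $|v_i|\le2$ for $T_1$ steps. Each $u_i$ moves by $O(C_1\tau)$ in total, so a large $C_2$ keeps $u_i\ge3\log d$. This completes the induction. It also gives $\|\nabla L\|\ge1$, so the normalized steps obey the cap.

*Step 3: the levels equalize.* Define the nonincreasing sequences
$$q_i(t)=u_i(0)-\Gamma_0\tau^{-2}\sum_{t'<t}w_i(t')v_i(t').$$
By (13), $u_i-u_j=q_i-q_j+o(1)$. Also $2\langle w,v\rangle=\|v\|^2-\|v^+\|^2+\|w\|^2+O(\iota)$, which telescopes to
$$\sum_i\big(q_i(0)-q_i(T_1)\big)=\big(\Gamma_0C_1/2+o(1)\big)\tau .\tag{14}$$
Whenever $q_i\le\max_jq_j-2\log d$, the bounds $d^{-2}\le|s_j|\le\sqrt d$ give $|w_i|\le1/d$. All such steps together lower $q_i$ by $o(1)$. Any single step also lowers it by $o(1)$, and $\max_jq_j$ is nonincreasing. Therefore
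$$q_i(T_1)\ge\min\Big\{q_i(0),\ \max_jq_j(T_1)-2\log d\Big\}-1 .\tag{15}$$
Suppose that $\max_jq_j(T_1)\ge\min_jq_j(0)$. Then, by (15), each $q_i$ has fallen by at most $2C_0\tau+2\log d+1$. This contradicts (14) for large $C_1$. So $\max_jq_j(T_1)<\min_jq_j(0)$, and (15) shows that the warm-up ends with
$$\max_iu_i-\min_iu_i\le2\log d+2 .$$

*Step 4: convergence.* Apply Lemma 11 at the end of the warm-up, with $R=2S/\tau^2$ and $E=0$. Its hypotheses hold, since
$$R\tau/S=2/\tau,\qquad R\varpi=2S^2/(\omega^3\sqrt d),\qquad R/(S\rho)=2/\tau^4$$
are all $o(1)$. The prescribed step-size has $\max_i\lambda_i=\frac13+o(1)$ and obeys the cap. Step 3 gives $\min_i\lambda_i\ge cd^{-4}$.

Since $L\le e^{O(\tau)}\|F\|_1^2$ and $\log R=O(\tau)$, (12) yields $L\le\varepsilon$ after $O\big(d^4(\tau+\log(1/\varepsilon))\big)$ further steps. The total is at most $d^5\log(2/\varepsilon)$. ∎
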